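# Sharp Thresholds for Deterministic, Fully Safe Russian Cards Protocols with Undealt Cards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players $A$ and $B$ and an eavesdropper $C$ hold $\mathbf a$, $\mathbf b$ and $\mathbf c$ cards from a deck of $n$, and the remaining $\mathbf r$ cards lie face down on the table. We study deterministic, error-free conversations of any length between $A$ and $B$ that are *fully safe*: on every deal, $C$ cannot rule out any location for any card outside her hand. Let
$$\Phi=\binom{\mathbf a+\mathbf b+\mathbf r}{\mathbf a,\ \mathbf b,\ \mathbf r}\Big/\left[\binom{n-\mathbf b}{\mathbf a}\binom{n-\mathbf a}{\mathbf b}\right].$$
For $\mathbf r\ge1$, we show that $A$ and $B$ cannot learn each other's hands in this way if $\Phi\le1$. They can do so with three announcements once $\Phi$ exceeds a fixed polynomial in $n$.

A finer version gives asymptotically sharp thresholds for $\mathbf a=\mathbf b=k$. The threshold for $\mathbf c$ is $0.2938\ldots k$ when $1\le\mathbf r=o(k)$, and $k/2$ when $k\ll\mathbf r\ll k^2/\log k$. When $\mathbf c=o(k)$, the threshold for $\mathbf r$ is $k^2/\ln(k(\mathbf c+1))$, also under the usual, weaker notion of safety. If only $B$ has to learn the other's hand, the threshold for $\mathbf c$ is $\min\{\mathbf a,\mathbf b\}$, provided that $\mathbf r\ge1$ and $n\log n=o(\mathbf{ab})$. The protocols also work for $\mathbf r=0$, but the impossibility results do not cover that case.

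## 1 Introduction

In the Russian cards problem [5], two players want to learn each other's hands through public announcements, without a third player learning who holds any of their cards. The basic question is which hand sizes allow this.

Most work assumes that the whole deck is dealt and that each player speaks once. Solutions then come from designs and finite geometries [1,3,15], and there is none if $\mathbf c\ge\mathbf a-1$ [1]. Cordón-Franco et al. [2] pass this limit with four announcements, for special sizes in which $B$ holds most of the deck.

Rajsbaum [13] studied deterministic protocols and allowed $\mathbf r$ cards to remain undealt. He showed that one announcement informs $B$ exactly when it properly colors the distance-$(\mathbf c+\mathbf r)$ Johnson graph of $A$'s hands. He gave a safe announcement for $\mathbf c+\mathbf r=1$ and $\mathbf a,\mathbf b\ge3$. He left open both safety for general $\mathbf c+\mathbf r$ and the role of longer conversations.

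Longer conversations are unavoidable when many cards are undealt. Once $\mathbf c+\mathbf r\ge\mathbf a$, the Johnson graph above is complete, so an announcement that informs $B$ at once informs everybody.

**The new approach.** We require that $C$ learn nothing certain about any card outside her hand. Each such card may still be with $A$, with $B$, or on the table. We call this *full safety*. For $\mathbf r=0$ it is the usual requirement. For $\mathbf r\ge1$ it implies the safety of [13], which concerns only membership in $A$'s hand.

With at least one undealt card, solvability is governed by the number $\Phi$ of the abstract. Its numerator counts the deals that $C$ initially considers possible. Its denominator multiplies the numbers of hands that $A$ and $B$ consider possible for each other.

- If $\Phi\le1$, no deterministic protocol of any length lets both players learn each other's hands with full safety (Theorem 3).
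- If $\Phi\ge Kn^{10}$, where $K$ is an absolute constant, three announcements suffice (Theorem 2). Their total length is within $O(\log n)$ bits of optimal, even among protocols with no safety requirement.

Both theorems have finer forms, which give the sharp thresholds of Corollary 2. For example, with hands of size $k$ and $\mathbf c=0$, four announcements handle $(1-o(1))k^2/\ln k$ undealt cards. No deterministic safe protocol handles asymptotically more.

We also treat the one-way problem of [13], in which only $B$ must be informed (Theorem 4). As a consequence, the classical problem with $\mathbf r=0$ has a deterministic solution whenever $\mathbf c\le\min\{\mathbf a,\mathbf b\}-120\ln n$. In the same range, a perfectly secret bit can be sent without randomization. The deterministic protocol of Fischer, Paterson and Rackoff [7] needs $\mathbf c\le\min\{\mathbf a,\mathbf b\}/3$.

The proofs rest on one observation. If some card is undealt, a fully safe transcript must be compatible with *every* hand of $C$. Safety thus becomes a covering condition. The impossibility results follow by counting, and the protocols use colorings that divide all the relevant sets of deals evenly. These colorings are shown to exist by the probabilistic method. The protocols use no coins, but we make no claim about their computational cost.

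**Organization.** Section 2 presents the model. Section 3 restates safety as a covering condition and constructs the colorings. Section 4 treats the exchange of hands, and Section 5 the one-way problem. Section 6 derives the thresholds for equal hands, and Section 7 concludes. The origins of the techniques are discussed in Appendix A.

## 2 Secure information exchange

We describe the inputs in Section 2.1 and the protocols in Section 2.2. As in [13], bold letters denote sizes and plain letters denote hands.

### 2.1 The input graph

The deck $D$ has $n=\mathbf a+\mathbf b+\mathbf c+\mathbf r$ cards, with $\mathbf a,\mathbf b\ge1$ and $\mathbf c,\mathbf r\ge0$. A *deal* $(a,b,c)$ consists of disjoint hands of sizes $\mathbf a,\mathbf b,\mathbf c$. The *locations* are $A$, $B$ and, if $\mathbf r\ge1$, the table. Their sizes are $\mathbf a$, $\mathbf b$ and $\mathbf r$. We write $m$ for the smallest size of a location.

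The *input graph* is the bipartite graph between the set $X_0$ of hands of $A$ and the set $Y_0$ of hands of $B$. Its edge set $E$ consists of the disjoint pairs $(a,b)$. An edge *avoids* $S\subseteq D$ if $(a\cup b)\cap S=\emptyset$. It *places* a card $x$ at $A$ if $x\in a$, at $B$ if $x\in b$, and on the table otherwise.

Each hand of $B$ has $p_0$ neighbors and each hand of $A$ has $q_0$ neighbors, and the graph has density $\delta$, where
$$p_0=\binom{n-\mathbf b}{\mathbf a},\qquad q_0=\binom{n-\mathbf a}{\mathbf b},\qquad \delta=\frac{p_0}{|X_0|}=\frac{q_0}{|Y_0|}.$$
Thus $|E|=p_0q_0/\delta$. Put $L=\ln(n/\delta)$, so that $\max\{1,\ln n\}\le L\le2n$.

Let $\kappa_i=\binom{\mathbf c+\mathbf r}{i}/\binom ni$. This is the fraction of $i$-sets avoided by a given edge. By symmetry, it is also the fraction of edges that avoid a given $i$-set. A hand of $C$ is avoided by $\binom{\mathbf a+\mathbf b+\mathbf r}{\mathbf a,\mathbf b,\mathbf r}$ edges, so
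$$\Phi=\frac{\kappa_{\mathbf c}|E|}{p_0q_0}=\frac{\kappa_{\mathbf c}}{\delta}.\tag{1}$$

### 2.2 Informative and safe protocols

All protocols are deterministic, public and finite. The announcements made so far determine whether the conversation has ended and, if not, who speaks next. The next announcement is a function of the earlier ones and of the speaker's hand.

The complete transcript therefore depends only on the edge $(a,b)$. A *cell* is the set of all edges producing a given transcript, for a transcript that occurs.

**Definition 1 (Informative).** A protocol is *informative* if no hand of $B$ belongs to two edges of one cell. It is *mutually informative* if every cell is a matching.

**Definition 2 (Safety).** A hand $c$ of $C$ is *possible* for a cell $F$ if some edge of $F$ avoids it. A protocol is *safe*, or *fully safe*, if the corresponding condition below holds for every cell $F$, every $c$ possible for $F$, and every card $x\notin c$.

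- *Safe:* among the edges of $F$ avoiding $c$, one has $x\in a$ and another has $x\notin a$.
- *Fully safe:* for each location, some edge of $F$ avoids $c$ and places $x$ at that location.

The first notion is that of [13], applied to the whole conversation. The second implies the first, and they coincide when $\mathbf r=0$.

**Lemma 1.** *For a cell $F$, let $X_F$ and $Y_F$ be the sets of hands of $A$ and of $B$ occurring in $F$. Then $F$ contains every edge between $X_F$ and $Y_F$. The products $X_F\times Y_F$ of different cells are disjoint.*

*Proof.* Let $a\in X_F$ and $b\in Y_F$ be disjoint. By induction along the transcript of $F$, these hands make the announcements of that transcript, so $(a,b)\in F$.

The transcripts of two different cells first differ at an announcement made by the same player after the same history. No hand of that player can occur in both cells. ∎

## 3 Protocol as a sequence of colorings

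Each announcement colors the hands that the speaker may still hold. Section 3.1 identifies what these colorings must preserve, and Sections 3.2 and 3.3 construct them.

### 3.1 Safety as a covering condition

Let $c$ be a hand of $C$, let $x\notin c$, and let $\ell$ be a location. The *test* $T(c,x,\ell)$ is the set of edges that avoid $c$ and place $x$ at $\ell$. The family $\mathcal T$ of all tests has at most $3n\binom n{\mathbf c}$ members. By symmetry among the cards outside $c$, every test satisfies
$$|T|\ge\frac{m}{n-\mathbf c}\,\Phi\,p_0q_0.\tag{2}$$

**Theorem 1 (Safety characterization).** *If every cell meets every test, then the protocol is fully safe. If $\mathbf r\ge1$, the converse also holds.*

*Proof.* The first statement is immediate. For the converse, it suffices to show that every hand of $C$ is possible for every cell $F$. Some hand is possible, since $F$ is nonempty.

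Suppose that $c$ is possible, and obtain $c'$ by replacing one card of $c$ by a card $x\notin c$. By full safety, some edge of $F$ avoids $c$ and places $x$ on the table. That edge avoids $c'$, so $c'$ is possible. Any two hands of $C$ are joined by a sequence of such replacements. ∎

### 3.2 Balanced colorings

For a function $f$ on a finite set, write $f(V')=\sum_{v\in V'}f(v)$. Color classes may be empty. The point of the next lemma is that its error does not grow with the number of colors.

**Lemma 2.** *Let $\mathcal F$ be a finite family of functions $V\to[0,1]$, with positive numbers $\lambda_f$ such that $\sum_{f}2e^{-\lambda_f}<1$. For every power of two $h$, there is a coloring of $V$ with $h$ colors such that*
$$\left|\sqrt{f(V')}-\sqrt{f(V)/h}\right|\le4\sqrt{\lambda_f}$$
*for every color class $V'$ and every $f\in\mathcal F$.*

*Proof.* Split a set $U\subseteq V$ into two parts by independent fair coins. Since $\sum_{v\in U}f(v)^2\le f(U)$, Hoeffding's inequality shows that both parts $U'$ satisfy
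$$|f(U')-f(U)/2|\le\sqrt{\lambda_ff(U)/2},$$
except with probability at most $2e^{-\lambda_f}$. Some split therefore works for all $f$. For that split,
$$\left|\sqrt{f(U')}-\sqrt{f(U)/2}\right|\le\sqrt{\lambda_f}.$$

Starting with $V$, split every class in this way, and repeat $\log_2h$ times in all. Each round divides the previous error by $\sqrt2$ and adds at most $\sqrt{\lambda_f}$. The claim follows because $4/\sqrt2+1<4$. ∎

### 3.3 Thinning and separating

A *position* is a pair $(X,Y)$ with $X\subseteq X_0$ and $Y\subseteq Y_0$. For reals $p,q\ge1$, it is *$(p,q,W)$-good* if:

- each $b\in Y$ has at most $p$ neighbors in $X$;
- each $a\in X$ has at most $q$ neighbors in $Y$;
- each test has at least $Wpq$ edges between $X$ and $Y$.

One announcement can greatly reduce the listener's uncertainty while losing only a constant factor in $W$.

**Lemma 3 (Thinning).** *Let $(X,Y)$ be $(p,q,W)$-good, with $W\ge64\ln(8|\mathcal T|)$, and let $\mu\ge16\ln(8|Y|+8)$. There are a number $p'\le8\mu$ and a coloring of $X$ with at most $p$ colors such that $(X',Y)$ is $(p',q,W/16)$-good for every class $X'$. If $|X|=p/\delta$, then also $|X'|\le8\mu/\delta$. The same holds with the players exchanged.*

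*Proof.* If $p\le8\mu$, use one color and take $p'=p$. Otherwise choose a power of two $h$ with $\mu\le p/h<2\mu$, and put $p'=4p/h$.

Apply Lemma 2 to the following functions on $X$.

- The constant $1$, and the indicator of the neighborhood of each $b\in Y$, all with $\lambda=\mu/16$.
- For each test $T$, the function $f_T(a)=|\{b\in Y:(a,b)\in T\}|/q$, with $\lambda=\ln(8|\mathcal T|)$.

Each group contributes at most $1/4$ to $\sum2e^{-\lambda}$.

In a class $X'$, each $b\in Y$ has at most $(\sqrt{p/h}+\sqrt\mu)^2\le p'$ neighbors. If $|X|=p/\delta$, the same calculation gives $|X'|\le p'/\delta$.

For a test we have $f_T(X)/h\ge Wp/h\ge64\ln(8|\mathcal T|)$, and hence $f_T(X')\ge Wp/(4h)$. So $T$ has at least $Wpq/(4h)=(W/16)p'q$ edges between $X'$ and $Y$. ∎

When both degrees are small, one more announcement by each player removes the remaining ambiguity.

**Lemma 4 (Separation).** *Let $(X,Y)$ be $(p,q,W)$-good, with $p,q\le\Delta$ and*
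$$W>100\,\Delta^7\ln(25\Delta^4|\mathcal T|).$$
*Then $X$ and $Y$ can each be colored with at most $5\Delta^2$ colors, so that the edges between any class of $X$ and any class of $Y$ form a matching that meets every test.*

*Proof.* Call two hands of the same player *rivals* if they have a common neighbor in the position. Let $R(v)$ consist of $v$ and its rivals. Then $|R(v)|\le pq$.

Put $s=\lceil4pq\rceil\le5pq$, and let each hand draw one of $s$ colors independently and uniformly. A hand keeps its color if none of its rivals drew the same one. Recolor the other hands one at a time, each with a color not held by any of its rivals. Rivals now have different colors, so the edges between two classes form a matching.

Fix a test $T$ and colors $i,j$. Call an edge $(a,b)$ of $T$ within the position *successful* if $a$ is the only member of $R(a)$ to draw $i$, and $b$ is the only member of $R(b)$ to draw $j$. A successful edge joins the classes $i$ and $j$. The probability of success is at least
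$$\left(\frac{3}{4s}\right)^2\ge\frac1{50p^2q^2}.$$

Success depends only on the draws in $R(a)\cup R(b)$. This set meets the corresponding set of at most $(p+q)p^2q^2$ edges, including $(a,b)$ itself. We can therefore greedily choose at least $W/((p+q)pq)$ edges of $T$ whose sets are pairwise disjoint. Their successes are independent, so they all fail with probability at most
$$\exp\left(-\frac{W}{50(p+q)p^3q^3}\right)\le\exp\left(-\frac{W}{100\Delta^7}\right).$$
There are at most $25\Delta^4|\mathcal T|$ triples $(T,i,j)$, so some draw works for all of them. ∎

## 4 Russian cards problems

We give the protocols for exchanging hands in Section 4.1, and the bounds for protocols of any length in Section 4.2.

### 4.1 Protocols with three and four announcements

**Theorem 2.** *There is an absolute constant $K$ such that, for any $\mathbf r\ge0$, a mutually informative and fully safe protocol exists*

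1. *with three announcements, if $\Phi\ge Kn^{10}$;*
2. *with four announcements, if $\displaystyle\Phi\ge K\,\frac{n-\mathbf c}{m}\,(\mathbf c+1)\,L^8$.*

*In both cases $A$ sends at most $\log_2p_0+O(\log n)$ bits, and $B$ sends at most $\log_2q_0+O(\log n)$ bits.*

*Proof.* By (2), the initial position is $(p_0,q_0,W_0)$-good with $W_0=m\Phi/(n-\mathbf c)$. Since $\ln(8|\mathcal T|)=O((\mathbf c+1)\ln n)$, either hypothesis permits three successive uses of Lemma 3 when $K$ is large.

Each coloring below depends only on the public position, and is fixed in advance. Both protocols begin with two thinning steps.

(i) $A$ announces her class in the coloring of Lemma 3 with $\mu=32n$. This value is allowed because $|Y_0|+1\le2^n$. Afterwards $p\le256n$ and $|X|\le256n/\delta$.

(ii) $B$ announces his class in the coloring of Lemma 3 with $\mu=200L$. This is allowed because $\ln(8|X|+8)\le\ln2056+L\le9L$. Afterwards $q\le1600L$ and $|Y|\le1600L/\delta$.

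For part 1, now apply Lemma 4 with $\Delta=3200n$. We have $W=W_0/16^2\ge Kn^9/256$, while the lemma requires only $O(n^7(\mathbf c+1)\ln n)$. Player $B$ appends his color to announcement (ii), and then $A$ announces hers.

For part 2, $A$ first thins once more with $\mu=200L$. This is allowed because
$$\ln(8|Y|+8)\le\ln12808+\ln L+L\le12L.$$
Both degrees are now at most $\Delta=1600L$, and $W=W_0/16^3\ge K(\mathbf c+1)L^8/4096$. Lemma 4 requires only $O(L^7(\mathbf c+1)\ln n)$, and $\ln n\le L$. Player $A$ announces her new class together with her color, and then $B$ announces his color.

In both protocols every cell is a matching that meets every test. The protocols are therefore mutually informative and, by Theorem 1, fully safe. Steps (i) and (ii) use at most $p_0$ and $q_0$ colors. All the other colorings use $n^{O(1)}$ colors. ∎

### 4.2 General bounds

**Theorem 3.** *Consider a mutually informative protocol of any length.*

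1. *It has at least $p_0q_0$ transcripts.*
2. *If $\mathbf r\ge1$ and it is fully safe, then*
$$\Phi\ge\frac1e\cdot\frac{n-\mathbf c}{m}\,(j+1)>1,\qquad\text{where } j=\min\left\{\mathbf c,\left\lfloor\frac{\mathbf r}{\mathbf a+\mathbf b}\right\rfloor\right\}.$$
3. *If $\mathbf r\ge1$ and it is safe, then*
$$\frac1\delta\ge(\mathbf c+\mathbf r)\min\left\{1,\frac{\mathbf c+1}{\mathbf a}\right\}.$$

*Proof.* Each cell is a matching, so $|X_F\times Y_F|=|F|^2$. By Lemma 1,
$$\sum_F|F|^2\le|X_0||Y_0|=\frac{|E|}{\delta},\qquad\sum_F|F|=|E|.$$
By Cauchy–Schwarz there are at least $\delta|E|=p_0q_0$ cells, which proves part 1. The same two relations show that some cell satisfies
$$|F|\le1/\delta.\tag{3}$$
Fix such a cell.

*Part 2.* Let $\ell$ be a location of size $m$. If $j\ge1$, then $\mathbf r\ge\mathbf a+\mathbf b$, so $\ell$ is not the table.

Take a set $S$ of $\mathbf c-j$ cards and a card $x\notin S$. We claim that at least $j+1$ edges of $F$ avoid $S$ and place $x$ at $\ell$. If there were at most $j$, we could pick from each of them a card of $a\cup b$ other than $x$. Add these cards to $S$, and extend the result to a hand $c$ not containing $x$. Then $F$ misses $T(c,x,\ell)$, contrary to Theorem 1.

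An edge avoiding $S$ places exactly $m$ cards of $D\setminus S$ at $\ell$. (For the table, this uses $j=0$.) Summing the claim over $x$, at least $(j+1)(n-\mathbf c)/m$ edges of $F$ avoid $S$. Averaging over $S$ gives
$$\kappa_{\mathbf c-j}|F|\ge(j+1)\frac{n-\mathbf c}{m}.$$
Moreover,
$$\frac{\kappa_{\mathbf c}}{\kappa_{\mathbf c-j}}=\prod_{i=1}^{j}\frac{\mathbf r+i}{\mathbf a+\mathbf b+\mathbf r+i}\ge\left(1+\frac{\mathbf a+\mathbf b}{\mathbf r}\right)^{-j}\ge\frac1e.$$
By (1) and (3), $\Phi\ge\kappa_{\mathbf c}|F|$, and the bound follows. It exceeds $1$ because $n-\mathbf c\ge3m$.

*Part 3.* Fix an edge of $F$, and let $U$ be the union of its two hands. For each of the $\mathbf c+\mathbf r$ cards $x\notin U$, let $F_x$ be the set of edges of $F$ that place $x$ at $A$.

Call $x$ *private* if some edge of $F_x$ uses only cards of $U\cup\{x\}$. Such an edge belongs to no other $F_{x'}$.

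If $x$ is not private, then $|F_x|\ge\mathbf c+1$. Otherwise, pick from each edge of $F_x$ a card outside $U\cup\{x\}$. Since $\mathbf r\ge1$, these cards extend to a hand $c$ disjoint from $U\cup\{x\}$. This hand is possible for $F$, but no edge of $F_x$ avoids it, which contradicts safety.

Each edge belongs to at most $\mathbf a$ of the sets $F_x$. If $t$ cards are private, it follows that
$$|F|\ge t+(\mathbf c+\mathbf r-t)\frac{\mathbf c+1}{\mathbf a}.$$
Together with (3), this proves the claim. ∎

**Remark 1 (Tightness).** Part 1 shows that the total communication in Theorem 2 is optimal up to $O(\log n)$ bits. For $\mathbf r\ge1$, the sufficient and necessary conditions on $\Phi$ are always within a factor polynomial in $n$. If also $\mathbf r\ge\mathbf c(\mathbf a+\mathbf b)$, they are within a factor $O(L^8)$.

## 5 Information transmission

We now require only that $B$ learn the hand of $A$. Since $B$ then needs to say very little, $C$ may hold more cards.

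**Theorem 4.**

1. *If $\mathbf{ab}-\mathbf c\max\{\mathbf a,\mathbf b\}\ge40\,n\ln n$, there is an informative and fully safe protocol with three announcements and $\log_2p_0+O(\log n)$ bits in total.*
2. *If $\mathbf r\ge1$ and $\mathbf c\ge\min\{\mathbf a,\mathbf b\}$, no protocol of any length is informative and fully safe.*

Thus, for $\mathbf r\ge1$ and $n\log n=o(\mathbf{ab})$, the threshold is $\mathbf c=(1-o(1))\min\{\mathbf a,\mathbf b\}$.

*Proof of part 1.* The hypothesis implies $\mathbf c<\min\{\mathbf a,\mathbf b\}$, and
$$\frac{\binom{n-\mathbf c}{\mathbf a}}{p_0}=\prod_{i=\mathbf c}^{\mathbf b-1}\frac{n-i}{n-i-\mathbf a}\ge e^{\mathbf a(\mathbf b-\mathbf c)/n}\ge n^{40},\qquad\text{and likewise}\quad\frac{\binom{n-\mathbf c}{\mathbf b}}{q_0}\ge n^{40}.\tag{4}$$
Let $h$ be the largest power of two not exceeding $p_0$. Put $N=\binom{n-\mathbf c}{\mathbf a}/h\ge n^{40}$ and $u=\binom{\mathbf b+\mathbf r}{\mathbf b}$.

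*The first announcement.* Consider three kinds of functions $X_0\to[0,1]$.

- For each $b\in Y_0$, the indicator of its neighborhood. Its total is $p_0<2h$.
- For each test $T$, the function $f_T(a)=|\{b:(a,b)\in T\}|/u$. Its total is at least $hN/n$.
- For each hand $c$ of $C$ and each $a^*\in X_0$, the function
$$g_{c,a^*}(a)=\frac1u\,\bigl|\{b:(a,b)\in E\text{ avoids }c,\ b\cap a^*=\emptyset\}\bigr|.$$

In a uniformly random edge avoiding $c$, the hand $b$ is uniform among $\binom{n-\mathbf c}{\mathbf b}$ hands. At most $q_0$ of these are disjoint from $a^*$. By (4), the total of $g_{c,a^*}$ is therefore at most $hNn^{-40}$.

There are at most $3\cdot4^n$ functions in all. So Lemma 2 applies with $\lambda=3n$, and its error is less than $7\sqrt n$. Player $A$ announces her class $X$ in the resulting coloring with $h$ colors.

Let $\Lambda(b)$ be the *list* of neighbors of $b$ in $X$. Using $Nn^{-40}\ge1$, we obtain
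$$|\Lambda(b)|\le64n,\qquad f_T(X)\ge\frac N{4n},\qquad g_{c,a^*}(X)\le64\,n^{-39}N.$$

Fix a test $T=T(c,x,\ell)$. It has at least $uN/(4n)$ edges with an end in $X$. For one such edge $(a,b)$, at most $64n\cdot64n^{-39}uN$ of these edges $(a',b')$ satisfy $\Lambda(b')\cap\Lambda(b)\ne\emptyset$. Indeed, $b'$ must then be disjoint from some $a^*\in\Lambda(b)$. So we can greedily select at least $n^{37}/2^{14}$ of these edges with pairwise disjoint lists. Their lists are nonempty, so their hands $b$ are distinct.

*The other two announcements.* For each class $X$, choose independent uniformly random functions
$$H_1,\dots,H_{2n}:X\to\{1,\dots,(64n)^2\}.$$
Independently, give each $b\in Y_0$ a uniformly random preferred index in $\{1,\dots,2n\}$.

Player $B$ announces his preferred index $i$ if $H_i$ is injective on $\Lambda(b)$. Otherwise he announces the first index $i$ for which it is. Then $A$ announces $H_i(a)$, which tells $B$ her hand.

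Each $H_i$ is injective on a given list with probability at least $1/2$. The probability that some $b$ has no usable index is thus at most $2^n4^{-n}\le1/4$.

Fix a test $T$, an index $i$ and a value $v$. A selected edge $(a,b)$ of $T$ produces the announcements $i,v$ if $b$ prefers $i$, the function $H_i$ is injective on $\Lambda(b)$, and $H_i(a)=v$. This has probability at least
$$\frac1{2n}\cdot\frac12\cdot\frac1{(64n)^2}=\frac1{2^{14}n^3}.$$
These events are independent over the selected edges. They all fail with probability at most $\exp(-n^{34}/2^{28})\le\exp(-n^6)$.

There are at most $3n2^n\cdot2^{13}n^3$ triples $(T,i,v)$, so some triple fails with probability less than $1/2$. We can therefore fix the random choices so that $B$ always has a usable index and every cell meets every test. Theorem 1 gives full safety. The first announcement takes at most $\log_2p_0$ bits, and the other two take $O(\log n)$.

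*Proof of part 2.* Suppose that such a protocol exists. Fix a cell $F$ and an edge $(a^*,b^*)\in F$. By Theorem 1, every hand of $C$ is possible for $F$.

If $\mathbf c\ge\mathbf a$, take $c\supseteq a^*$ and an edge $(a,b)\in F$ avoiding $c$. Then $a\ne a^*$, and $(a^*,b)\in F$ by Lemma 1. So the protocol is not informative.

If $\mathbf c\ge\mathbf b$, take $c\supseteq b^*$. For each edge $(a,b)\in F$ avoiding $c$, Lemma 1 gives $(a,b^*)\in F$, and hence $a=a^*$. So $C$, holding $c$, knows the hand of $A$. ∎

**Corollary 1 (No undealt cards).** *Let $\mathbf r=0$ and $\mathbf c\le\min\{\mathbf a,\mathbf b\}-120\ln n$. There is a mutually informative and safe protocol with four announcements. If the deal is uniformly random, one more deterministic announcement lets $A$ send $B$ an independently chosen bit with perfect secrecy from $C$.*

*Proof.* Since $n\le3\max\{\mathbf a,\mathbf b\}$, Theorem 4(1) applies. After that protocol, $B$ announces $c$. This informs $A$ and tells $C$ nothing new.

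Both players now know the set of $t\ge2$ deals that $C$ considers possible. They also know the index of the actual deal in a fixed ordering of that set. Given everything $C$ has seen, this index is uniform. Player $A$ announces the index plus her bit, modulo $t$. ∎

## 6 Hands of equal size

Let $\mathbf a=\mathbf b=k$. Call the parameters *solvable* if there is a mutually informative and fully safe protocol. Let $\gamma=0.2938\ldots$ be the positive solution of $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$, and put
$$\rho=\frac{k(k-2\mathbf c)}{\ln(k(\mathbf c+1))}.$$

**Corollary 2 (Sharp thresholds).** *Fix $0<\varepsilon<1/4$, and let $\mathbf c$ and $\mathbf r$ depend on $k$. The following hold for all large $k$.*

1. *Suppose $1\le\mathbf r=o(k)$. The parameters are solvable if $\mathbf c\le(\gamma-\varepsilon)k$, and unsolvable if $\mathbf c\ge(\gamma+\varepsilon)k$.*
2. *Suppose $\mathbf r/k\to\infty$ and $\mathbf c\ge(1/2+\varepsilon)k$. The parameters are unsolvable.*
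3. *Suppose $\mathbf r/k\to\infty$ and $\mathbf c\le(1/2-\varepsilon)k$. The parameters are solvable if $\mathbf r\le(1-\varepsilon)\rho$, and unsolvable if $\mathbf r\ge(1+\varepsilon)\rho$.*
4. *If $\mathbf c=o(k)$, part 3 also holds with "safe" in place of "fully safe".*

*Four announcements suffice in all these solvable cases.*

*Proof.* By Theorem 4(2), we may assume $\mathbf c<k$.

For part 1, write $\mathbf c=tk$. Stirling's formula gives, uniformly for $0\le t\le1$,
$$\ln\Phi=2k\bigl(\ln2+t\ln t-(1+t)\ln(1+t)\bigr)+o(k).$$
The expression in parentheses is strictly decreasing and vanishes at $\gamma$. Apply Theorems 2(1) and 3(2).

Now let $\mathbf r/k\to\infty$, so that $m=k$ and $n=(1+o(1))\mathbf r$. From
$$\delta=\prod_{i=0}^{k-1}\left(1-\frac k{n-i}\right),\qquad\kappa_{\mathbf c}=\prod_{i=0}^{\mathbf c-1}\left(1-\frac{2k}{n-i}\right)$$
and (1), we get
$$\ln\frac1\delta=(1+o(1))\frac{k^2}{\mathbf r},\qquad\ln\Phi=\frac k{\mathbf r}\bigl(k-2\mathbf c+o(k)\bigr).\tag{5}$$
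In part 2 this gives $\Phi<1$, and Theorem 3(2) applies.

For part 3, put $Q=k(\mathbf c+1)$, so that $k\le Q\le k^2$. By (5),
$$\ln\Phi=(1+o(1))\frac\rho{\mathbf r}\ln Q.$$

If $\mathbf r\le(1-\varepsilon)\rho$, then $\Phi\ge Q^{1+\varepsilon}$ and $n\le k^2$. Also $L=O(\ln\Phi)$ by (5), with a constant depending on $\varepsilon$. The requirement in Theorem 2(2) is then $O(Q\ln^8\Phi)=o(\Phi)$, so it is met.

If $\mathbf r\ge(1+\varepsilon)\rho$, then $\Phi\le Q^{1/(1+\varepsilon)+o(1)}$. On the other hand, $\mathbf r\ge\varepsilon k^2/\ln k$. In Theorem 3(2) we therefore have
$$\frac{n-\mathbf c}m\ge\frac{\varepsilon k}{\ln k},\qquad j+1\ge\frac{\varepsilon(\mathbf c+1)}{2\ln k}.$$
Solvability would require $\Phi\ge Q^{1-o(1)}$, a contradiction.

In part 4, only impossibility needs proof. For $\mathbf c=o(k)$ and $\mathbf r\ge(1+\varepsilon)\rho$, equation (5) gives $1/\delta\le Q^{1/(1+\varepsilon)+o(1)}$. But Theorem 3(3) requires $1/\delta\ge\mathbf r(\mathbf c+1)/k\ge Q^{1-o(1)}$. ∎

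**Remark 2 (Undealt cards can help).** Take $\mathbf c=\lfloor0.4k\rfloor$ with $k$ large. The parameters are unsolvable for $\mathbf r=1$, solvable for $\mathbf r=\lfloor k^{3/2}\rfloor$, and unsolvable again for $\mathbf r=k^2$.

## 7 Conclusions

When at least one card is undealt, the ratio $\Phi$ decides, up to a polynomial factor, whether hands can be exchanged deterministically with full safety. In the ranges of Corollary 2, four announcements reach the same asymptotic thresholds as conversations of unlimited length.

Several cases remain open. Our impossibility results say nothing about $\mathbf r=0$, where $B$ may name the hand of $C$. Under the weaker notion of safety, we obtain a sharp threshold only for $\mathbf c=o(k)$. Theorem 3 relies on determinism, and we do not know whether randomization changes the thresholds of Corollary 2. It would also be useful to find colorings with the same guarantees that can be computed efficiently.

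## A Related work

### A.1 Russian cards

The protocols of [2,3] use randomized announcements and deal the whole deck. In the two-step protocols of [13], the reply of $B$ may disclose which cards are undealt. Here safety is required of the entire conversation, so that reply is unavailable when $\mathbf r\ge1$.

### A.2 Secret key exchange

Randomized protocols can produce a secret key even when $C$ holds most of the deck [7,8], but they expose cards in the process. Inequality (3) uses the idea behind the bounds of [7,9], which compare legal deals with independently chosen hands.

For a uniform deal, $\ln\Phi=H(a,b\mid c)-H(a\mid b)-H(b\mid a)$, with entropies in nats. Expressions of this form are familiar from communication for omniscience [4], where sources are repeated many times and small errors are allowed. Here there is one deal, and both requirements must hold in the worst case.

### A.3 Interactive communication and combinatorics

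Reducing the listener's uncertainty to a short list and then hashing the list is a standard method of interactive communication [6,11,12]. Without safety, nearly optimal communication of this kind is known. The additional task in Sections 3–5 is to make every transcript meet every test.

Lemma 2 is the repeated halving method of discrepancy theory [10]. The averaging in Theorem 3(2) follows the classical recursive bound for covering designs [14].
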